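\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\LMO}{\mathrm{LMO}}

\title{\bf What Does Privacy Cost in a General Norm?\\ A Tight Black-Box Reduction for Convex Learning and Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for differentially private Muon pay polynomial factors to convert between the Euclidean norm, in which gradients are privatized, and the norm of the optimizer.
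We ask what privacy itself costs in a general geometry, and answer the question for convex problems.
Take any norm on $\R^d$, in suitable coordinates, and any convex $G$-Lipschitz objective on its unit ball.
Suppose that a non-private learner, given $B$ examples, minimizes the objective to accuracy $\eta$ inside any prescribed Euclidean ball.
We turn this learner, as a black box, into a private one that uses $\widetilde{\mathcal O}(B\sqrt d/\varepsilon)$ examples and has accuracy $\mathcal O\bigl(\eta(\log\log d+\log\frac1\zeta)\bigr)+G\zeta$ for any $\zeta\in(0,1)$.
Nothing is assumed about the individual losses or the stability of the learner.
The overhead $\sqrt d$ is necessary in every norm under concentrated privacy.
The factor $\log\log d$ is also necessary, and we determine the whole trade-off between overhead and accuracy loss.
Applied to linear minimization oracles, the reduction gives private nonconvex optimization in every norm without clipping.
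For Muon it removes the matrix-rank factor from the rate, which no post-processing of the gradients of DP-SGD can do.
\end{abstract}

\section{Introduction}

Muon \citep{jordan2024} belongs to a family of optimizers that step along a linear minimization oracle (LMO) over a norm ball \citep{pethick2025}.
Their benefit comes from a norm that suits the problem.
Differential privacy (DP), in contrast, is usually enforced by Euclidean clipping and Gaussian noise \citep{abadi2016}.
\citet{gaponov2026} combine the two and prove convergence in any norm.
Their bound contains the norm-conversion constants and the expected dual norm of a Gaussian vector, and they regard this treatment of the noise as the cost of allowing a general norm.
For Muon on matrices with $d$ entries and smaller side $r$, it requires $n\varepsilon\gtrsim\sqrt{rd}$, where $n$ is the number of examples.

Private convex optimization is in a similar state.
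Its algorithms are designed for one geometry and one gradient bound at a time \citep{feldman2020,asi2021,bassily2021,gopi2023,asi2024}.
The standard generic tool is subsample-and-aggregate \citep{nissim2007}, which runs a non-private learner on disjoint batches and privately combines the outputs.
It needs those outputs to lie close together, and approximate minimizers need not.

In this work, we ask how many times more data privacy requires than a given non-private learner, when the geometry is arbitrary and the outputs need not cluster.

\paragraph{Key observation: noise may ruin a solution, but a ball around it still contains one.}
Suppose that $M$ batches each return an $\eta$-minimizer of a convex function $F$ within a Euclidean ball of radius $c$.
Their average $p$ is again an $\eta$-minimizer, and it has sensitivity $2c/M$.
If $M\gg\sqrt d/\varepsilon$, we can therefore release a point $w$ with $\|w-p\|_2\le c/2$.
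The value $F(w)$ may be poor, but
\[
\min_{\|v-w\|_2\le c/2}F(v)\ \le\ F(p).
\]
So we run the learner again in the smaller ball.
Each round costs $\eta$ in accuracy, and the geometry affects only the number of rounds.
If the noisy average is also projected onto the domain, the radius approaches its final scale doubly exponentially, and $\log\log d$ rounds are enough.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{A reduction for all convex problems.}
For every $q\ge2$, a sample overhead of $\widetilde{\mathcal O}(q\sqrt d/\varepsilon)$ gives private accuracy $J\eta+G\zeta$, where
\begin{equation}\label{eq:intro}
J\asymp 1+\log\Bigl(1+\frac{\log d}{\log q}\Bigr)+\frac{\log(1/\zeta)}{\log q}
\end{equation}
(Theorem~\ref{thm:main}).
The algorithm only calls the learner, averages, adds Gaussian noise and projects.
\item \textbf{Matching lower bounds.}
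The overhead $\sqrt d$ is necessary in every norm (Proposition~\ref{prop:overhead}).
Both nonconstant terms of~\eqref{eq:intro} are necessary for all $(\varepsilon,\delta)$-DP algorithms, black-box or not (Theorem~\ref{thm:lower}).
\item \textbf{Private LMO methods.}
In every norm, $K$ private steps satisfy the guarantee of non-private LMO descent with batch size $\widetilde\Theta(n\varepsilon/\sqrt{Kd})$, up to a factor $\mathcal O(\log\log d)$ (Theorem~\ref{thm:lmo}).
For Muon the factor is constant, and the resulting rate is out of reach of every optimizer that post-processes DP-SGD gradients (Proposition~\ref{prop:separation}).
\end{itemize}

\section{Setup and Algorithm}
\label{sec:setup}

Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge2$, with unit ball $\cC$ and dual norm $\|\cdot\|_\star$.
For $Z\sim\mathcal N(0,I)$, define
\[
H:=\E\|Z\|_\star,\qquad H':=\E\|Z\|,\qquad \omega:=\sqrt{HH'}.
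\]
Our overhead is governed by $\omega$.
By the $MM^*$ estimate (Appendix~\ref{app:prereq}), \emph{every} norm has coordinates in which $\omega\lesssim\sqrt{d\log d}$.
They depend only on the norm, and Euclidean balls are understood in these coordinates.
The standard coordinates already work for the usual geometries: $\omega^2\le2d$ for the spectral and $\ell_2$ norms, and $\omega^2\le d\sqrt{2\log 2d}$ for $\ell_1$ and $\ell_\infty$.

We minimize an objective $F$ over a public, nonempty, closed convex set $\cK\subseteq\cC$, and write $F^\star:=\min_\cK F$.
Let
\[
\cK(w,c):=\{v\in\cK:\|v-w\|_2\le c\}.
\]
A \emph{ball learner} is a possibly randomized map $\cL$ that takes a batch $S$ of $B$ examples, a center $w\in\cK$ and a radius $c>0$, and always returns a point of $\cK(w,c)$.

\begin{algorithm}[t]
\caption{Private learning by shrinking balls}
\label{alg:main}
\begin{algorithmic}[1]
\Require ball learner $\cL$, center $w_0\in\cK$, radii $c_0,\dots,c_{J-1}$, noise scale $s$, number of batches $M$
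\For{$t=0,\dots,J-1$}
\State Draw disjoint batches $S_{t,1},\dots,S_{t,M}$ of size $B$
\State $p_t\gets\frac1M\sum_{j=1}^M\cL(S_{t,j},w_t,c_t)$
\State $y_t\gets p_t+s\,c_tZ_t$, \ $Z_t\sim\mathcal N(0,I)$
\State $w_{t+1}\gets$ Euclidean projection of $y_t$ onto $\cK$
\EndFor
\State \Return $\hat w\in\arg\min_{v\in\cK}\|v-y_{J-1}\|$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} applies in two sampling models.
In the \emph{finite-sum} model, $F$ is determined by a fixed dataset of $n\ge MB$ examples, and every round draws new uniformly random disjoint batches.
In the \emph{population} model, $F$ is determined by a distribution, we have $n\ge JMB$ independent examples, and every round uses unused ones.
In both models, $\E_S$ is the expectation over the batches and the learner's randomness.

We call an algorithm \emph{$\mu$-private} if it is $\mu^2/2$-zero-concentrated DP under replacement of one example \citep{bun2016}, and we take $\mu\le1$.
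For $\varepsilon\le\log(1/\delta)$, the choice $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$ gives $(\varepsilon,\delta)$-DP.

\begin{proposition}[Privacy]
\label{prop:privacy}
For every ball learner and all data-independent parameters, the sequence $y_0,\dots,y_{J-1}$, and hence $\hat w$, is $\frac{2\sqrt J}{sM}$-private.
\end{proposition}

\begin{proof}
Fix the batch indices, the learner's randomness and the earlier releases.
Replacing one example changes at most one output in round $t$, and that output stays in a ball of radius $c_t$.
So $p_t$ has $\ell_2$-sensitivity $2c_t/M$, and $y_t$ is $\frac2{sM}$-private.
Compose over the $J$ rounds.
\end{proof}

Accuracy needs one assumption.

\begin{assumption}
\label{as:learner}
$F$ is convex and $G$-Lipschitz on $\cK$ with respect to $\|\cdot\|$, and for all $w\in\cK$ and $c>0$,
\[
\E_S\,F(\cL(S,w,c))\le\min_{\cK(w,c)}F+\eta .
\]
\end{assumption}

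The algorithm does not use $G$ or $\eta$.
Individual losses, if the problem has them, may be nonconvex and unbounded.

\section{Theory: The Cost of Privacy in a General Norm}
\label{sec:theory}

\subsection{Each round shrinks the ball and costs $\eta$}

The first ingredient is the inequality behind the projection mechanism of \citet{nikolov2013}.

\begin{lemma}[Projection]
\label{lem:projection}
Let $p\in\cK$ and $z\in\R^d$, and let $w$ be the Euclidean projection of $p+z$ onto $\cK$.
Then $\|w-p\|_2\le\min\{\|z\|_2,\sqrt{2\|z\|_\star}\}$.
\end{lemma}

It tells us how fast the radii may decrease while each ball still contains the previous average.

\begin{lemma}[Shrinking balls]
\label{lem:shrink}
Let Assumption~\ref{as:learner} hold, and let $\theta>0$, $\beta\in(0,1)$ and $\kappa:=1+\sqrt{\pi\log(3J/\beta)}$.
Run Algorithm~\ref{alg:main} with $\cK(w_0,c_0)=\cK$, with $s=\theta/\kappa$, and with
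\begin{equation}\label{eq:radii}
c_{t+1}=\min\bigl\{\theta\omega\,c_t,\ \sqrt{2\theta H\,c_t}\bigr\}.
\end{equation}
Then, on an event of probability at least $1-\beta$ that depends only on the Gaussian noise,
\[
\E_S F(\hat w)-F^\star\le J\eta+2G\theta H'c_{J-1}.
\]
\end{lemma}

\subsection{The reduction}

\begin{theorem}
\label{thm:main}
Let $q\ge2$ and $\zeta,\beta\in(0,1)$, and set
\[
J=\Bigl\lceil\log_2\Bigl(1+\frac{\log\omega}{\log q}\Bigr)\Bigr\rceil+\Bigl\lceil\frac{\log(6/\zeta)}{\log q}\Bigr\rceil,
\qquad
M=\Bigl\lceil\frac{2\kappa\,q\,\omega\sqrt J}{\mu}\Bigr\rceil .
\]
Run Algorithm~\ref{alg:main} as in Lemma~\ref{lem:shrink}, with $\theta=1/(q\omega)$ and $c_0=3H$.
The algorithm is $\mu$-private.
Under Assumption~\ref{as:learner}, with probability at least $1-\beta$ over the Gaussian noise,
\[
\E_S F(\hat w)-F^\star\ \le\ J\eta+G\zeta .
\]
\end{theorem}

For $q=2$ this gives $M=\widetilde{\mathcal O}(\sqrt d/\mu)$ and $J=\log_2\log d+\log_2(1/\zeta)+\mathcal O(1)$.
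For $q=d^{\,b}$ with fixed $b>0$ and fixed $\zeta$, the loss $J$ is a constant.

\paragraph{Proof sketch.}
The square root in~\eqref{eq:radii} gives $c_t\le3H\theta^{1-2^{-t}}$.
The first summand of $J$ is the time this bound takes to reach $3H/\omega$.
At that radius the noise has norm at most $3\theta HH'/\omega=3/q$, so it is small compared with the unit ball itself.
From then on, each round divides the radius by $q$.
Appendix~\ref{app:upper} has the full proofs.

Many standard learners satisfy Assumption~\ref{as:learner}, because their analysis holds on every convex subset of the domain.

\begin{corollary}
\label{cor:examples}
Let $F$ be convex and $G$-Lipschitz.
Theorem~\ref{thm:main} applies in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \emph{Uniform convergence.}
The batch risk $F_S$ is continuous and $\E_S\sup_\cK|F_S-F|\le\eta/2$.
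\item \emph{Estimation in any norm.}
$F(w)=\|w-v\|$ for an unknown $v\in\cK$, and some estimator has $\E_S\|\hat v(S)-v\|\le\eta/2$.
\item \emph{Heavy tails in any geometry.}
In the population model, there are unbiased subgradients of $F$ with second moment at most $\Gamma^2$ in the dual of some norm, and a mirror map that is $1$-strongly convex in that norm and has range $R^2$ on $\cK$.
Then $\eta=\mathcal O(R\Gamma/\sqrt B)$, and the private excess risk is $\widetilde{\mathcal O}\bigl(R\Gamma(\sqrt d/(n\mu))^{1/2}\bigr)$.
\end{enumerate}
\end{corollary}

The rate in (iii) is the optimal Euclidean rate under a second-moment bound \citep{kamath2022,asi2024}.
Here it holds for every mirror map.

\subsection{Convergence of private LMO methods}

We now minimize a nonconvex finite sum $f=\frac1n\sum_if_i$, in the setting of \citet{gaponov2026}.

\begin{assumption}
\label{as:smooth}
For public constants $L$ and $\Phi_0$, we have $f(x_0)-\inf f\le\Phi_0$ and $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$.
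\end{assumption}

Let $f_S$ be the average loss on a batch, and let
\[
e_B:=\sup_x\E_S\|\nabla f_S(x)-\nabla f(x)\|_\star
\]
be the error of a \emph{non-private} mini-batch gradient.
We iterate $x_{k+1}=x_k+\gamma v_k$, where $v_k$ is the output of Algorithm~\ref{alg:main} with $\cK=\cC$, $w_0=0$ and
\[
\cL(S,w,c)\in\arg\min_{v\in\cC(w,c)}\langle\nabla f_S(x_k),v\rangle .
\]

\begin{theorem}
\label{thm:lmo}
Let Assumption~\ref{as:smooth} hold.
Let $J=\lceil\log_2\log_2(2\omega)\rceil+5$ and $M_1=4\kappa\omega\sqrt J/\mu$, where $\kappa$ corresponds to $\beta=1/8$.
For the spectral norm one may instead take $J=1$ and $M_1=134\sqrt d/\mu$.
Suppose that $M:=\lceil M_1\sqrt K\rceil\le n$, and put $B=\lfloor n/M\rfloor$ and $\gamma=\sqrt{2\Phi_0/(LK)}$.
With the radii and noise scale given in Appendix~\ref{app:rates}, the whole trajectory is $\mu$-private and
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|_\star\le\sqrt{\frac{8L\Phi_0}K}+2J\,e_B .
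\]
\end{theorem}

For Muon the method is particularly simple.
It orthogonalizes each batch gradient, averages the polar factors, adds Gaussian noise, and rescales the result into the unit ball.

\begin{corollary}
\label{cor:rates}
Suppose that $e_B\le\sigma_\star/\sqrt B$ for all $B$ and that $u:=M_1/n\le1$.
For a suitable $K$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|_\star
\lesssim(L\Phi_0)^{1/6}(J\sigma_\star)^{2/3}u^{1/3}+\sqrt{L\Phi_0}\;u .
\]
For Muon on $\R^{r\times r'}$ with $r\le r'$, we have $J=1$ and $u\asymp\sqrt d/(n\mu)$, and one may take
\[
\sigma_\star=\sup_x\operatorname{tr}\Bigl[\Bigl(\tfrac1n\textstyle\sum_i\xi_i\xi_i^\top\Bigr)^{1/2}\Bigr],
\qquad \xi_i:=\nabla f_i(x)-\nabla f(x).
\]
\end{corollary}

\subsection{Comparison with existing guarantees}

Let $\sigma^2=\sup_x\frac1n\sum_i\|\xi_i\|_2^2$, so that $\sigma\le\sigma_\star\le\sqrt r\,\sigma$.
For Muon with clipping threshold $c$, the bound of \citet[Corollary~1]{gaponov2026} is, up to logarithms,
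\[
(L\Phi_0)^{1/4}(c\sqrt r\,u)^{1/2}+\sqrt r\min\{\sigma,\sigma^2/c\},
\]
and it requires $\sqrt r\,u\lesssim1$.
A threshold below $\sigma$ leaves the floor $\sqrt r\sigma$.
A larger one gives at best $(L\Phi_0)^{1/6}(\sqrt r\sigma)^{2/3}u^{1/3}$.
Corollary~\ref{cor:rates} replaces $\sqrt r\sigma$ by $\sigma_\star$ and needs only $u\le1$.
The rates agree for noise with a flat spectrum, and ours is better by $r^{1/3}$ for noise of bounded effective rank.

Table~\ref{tab:comparison} compares the assumptions with those of other approaches.
When per-example gradients are uniformly bounded in a known norm, the specialized methods have privacy error of order $1/n$, which is better than Corollary~\ref{cor:examples}(iii).
Proposition~\ref{prop:overhead} shows that Assumption~\ref{as:learner} alone permits no smaller overhead.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}p{4.3cm}p{6.2cm}p{4.6cm}@{}}
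\toprule
\textbf{Work} & \textbf{Assumption} & \textbf{Geometry enters through}\\
\midrule
\citet{nissim2007,tsfadia2022} & outputs on different batches cluster & an aggregator for the metric\\
\citet{feldman2020,asi2024} & convex losses, Euclidean gradient or moment bound & Euclidean diameter and bound\\
\citet{bassily2021,gopi2023} & convex losses, uniform Lipschitz bound & norm-specific noise or regularizer\\
\citet{gaponov2026} & smooth $f$, Euclidean centered variance & $H$ and norm-conversion constants\\
\textbf{This work} & convex objective (or LMO step), any ball learner & $\omega\lesssim\sqrt{d\log d}$ only\\
\bottomrule
\end{tabular}
\caption{Assumptions of generic and geometry-aware private methods.}
\label{tab:comparison}
\end{table}

\section{Lower Bounds}
\label{sec:lower}

All three bounds are in the finite-sum model and are proved in Appendix~\ref{app:lower}.

\paragraph{The overhead.}
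A standard packing argument with rare examples \citep{barber2014,bun2016} applies in every norm.

\begin{proposition}
\label{prop:overhead}
For every norm, every $\eta\in(0,1]$ and every $B\le n$, there is a family of datasets on which Assumption~\ref{as:learner} holds with $\cK=\cC$, $G=1$ and a common learner, and for which the following holds.
If a $\mu$-private algorithm has expected excess at most $1/16$ on every dataset in the family, then $n\ge\eta^2B\sqrt d/(10\mu)$.
\end{proposition}

\paragraph{The accuracy loss.}
Losing $\eta$ in every round may look like a weakness of Algorithm~\ref{alg:main}.
In fact no private algorithm avoids it.

\begin{theorem}
\label{thm:lower}
Let $\|\cdot\|$ be the $\ell_1$ norm.
Let $q\ge2$ and $t\ge1$ be integers with $q^4\le n\le\frac q{25}\sqrt{d/t}$, and let either
\[
\text{(a) } a=1\text{ and }q^{2^{t+1}}\le n,\qquad\text{or}\qquad\text{(b) } a=q^{1-t}.
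\]
There is a problem that satisfies Assumption~\ref{as:learner} on every dataset, with $B=1$, $G=1$ and $\eta=8a/t$, such that every $(1,\frac1{64n})$-DP algorithm has expected excess at least $a/8$ on some dataset of size $n$.
\end{theorem}

Thus a guarantee $J\eta+G\zeta$ with $\zeta=a/16$ forces $J\ge t/128$.
Case (a) allows $t=\lfloor\log_2(\log n/\log q)\rfloor-1$, and in case (b) we have $t=1+\log(1/a)/\log q$.
These are the two terms of~\eqref{eq:intro}, with overheads that match up to logarithmic factors.
In particular, with $n=\sqrt d\operatorname{polylog}d$ examples, a loss of $\Omega(\log\log d)$ is unavoidable.

\paragraph{Proof sketch.}
The objective is a sum of $t$ distances to convex hulls of sparse vectors, on disjoint blocks of coordinates.
One example gives an exact minimizer of every block, whereas a fingerprinting argument shows that a private algorithm is far from optimal in every block.
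Each block has an outer radius, above which the learner can jump to its example, and an inner radius, below which little can be gained.
We arrange that the inner radius of one block is the outer radius of the next.
Then, for any given ball, the learner's losses over the blocks form a geometric series.
The radii obey the same two recursions as~\eqref{eq:radii}.

\paragraph{Post-processing DP-SGD.}
Call a method a \emph{post-processing method} if it accesses the losses only through
\[
\hat g_k=\frac1{|S_k|}\sum_{i\in S_k}\clip_{c_k}(\nabla f_i(x_k))+c_k\sigma_{\rm DP}Z_k,\qquad k=0,\dots,K-1.
\]
Here $\clip_c(v)=v\min\{1,c/\|v\|_2\}$, the batches are independent of the data, and $x_k$ and $c_k$ are chosen adaptively.
This class includes DP-SGD, DP-Adam and DP-Muon.
The calibration of \citet[Proposition~1]{gaponov2026} gives $N:=\sqrt K/\sigma_{\rm DP}\lesssim n\mu$.

\begin{proposition}
\label{prop:separation}
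Consider the spectral norm on $\R^{r\times r}$, with $r$ above a universal constant and $n$ even.
For every post-processing method with output $\hat x$, and all $L,\Phi_0,\sigma>0$, there is an instance satisfying Assumption~\ref{as:smooth}, with $\sigma_\star=\sigma$, on which
\[
\E\|\nabla f(\hat x)\|_\star\gtrsim\min\{\sqrt{L\Phi_0},\ \sigma r^{3/2}/N\}.
\]
\end{proposition}

For example, let $L\Phi_0=\sigma=1$ and $n\mu=r^{3/2}$.
Every such method then has error $\Omega(1)$, while Corollary~\ref{cor:rates} gives $\mathcal O(r^{-1/6})$.

\section{Related Work}

\paragraph{Generic privatization.}
Subsample-and-aggregate \citep{nissim2007} and its refinements \citep{tsfadia2022,ashtiani2022} combine outputs that cluster.
Closest in spirit is \citet{nissim2025}, who use quasi-concavity in place of clustering and take a private interior point of the batch optima.
They proceed coordinate by coordinate, aiming at a $\log^*$ dependence on the domain size, with a higher polynomial dependence on $d$.

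\paragraph{Localization.}
Geometrically shrinking search regions appear in private convex optimization \citep{feldman2020,asi2024}, in private mean estimation \citep{biswas2020}, and in non-private confidence boosting \citep{davis2021}.
We take this idea from those works.
What we add is that the learner's function values alone suffice, that projection reduces the number of rounds to $\log\log d$, and that this number is optimal.
The $MM^*$ estimate was used for privacy lower bounds by \citet{kattis2017}.
Our single-block lower bound uses the fingerprinting method \citep{bun2014,dwork2015}.

\paragraph{LMO methods.}
\citet{gaponov2026}, \citet{kim2026} and \citet{bhusal2026} orthogonalize after privatizing.
Applying the LMO before averaging has precedents: in the $\ell_2$ geometry it is per-sample normalization \citep{bu2023}, and in the $\ell_\infty$ geometry it underlies majority vote \citep{bernstein2018}.
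The trace-square-root measure of the noise follows \citet{an2025}.

\section{Conclusion and Limitations}

For convex problems that can be learned inside balls, privacy costs a factor $\widetilde\Theta(\sqrt d/\mu)$ in data in every norm.
At that overhead and constant $\zeta$, it costs a factor $\Theta(\log\log d)$ in accuracy in the worst case.

Theorem~\ref{thm:lower} concerns learners that are accurate on Euclidean balls.
We do not know whether the factor $\log\log d$ is still needed under uniform convergence or for estimation in a norm.
The reduction does not exploit light tails, and we do not claim that the nonconvex rate of Corollary~\ref{cor:rates} is optimal.
The optimizer passes over the data in every round and assumes exact linear minimization.
We have not tested it empirically.

\appendix

\section{Prerequisites}
\label{app:prereq}

\paragraph{Concentrated privacy.}
We use three facts from \citet{bun2016}.
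Gaussian noise of standard deviation $s$ makes a function with $\ell_2$-sensitivity $\Delta$ $(\Delta/s)$-private.
The squares of privacy parameters add under adaptive composition.
On datasets that differ in $m$ examples, the output laws of a $\mu$-private algorithm have KL divergence at most $m^2\mu^2/2$.

\paragraph{The $MM^*$ estimate.}
For every norm on $\R^d$, $d\ge2$, there is an invertible matrix $T$ with
\[
\E\|TZ\|\cdot\E\|T^{-\top}Z\|_\star\le Cd\log d,
\]
where $C$ is universal.
This is due to Figiel, Tomczak-Jaegermann and Pisier; see \citet[Chapters~2 and~3]{pisier1989}.
We use it only to bound $\omega$.
Theorems~\ref{thm:main} and~\ref{thm:lmo} hold in any coordinates.

\paragraph{Gaussian norms.}
For $v\in\cC$ we have $\sqrt{2/\pi}\,\|v\|_2=\E|\langle Z,v\rangle|\le H$.
So $\cC$ has Euclidean diameter at most $3H$.
The same argument shows that any norm $\mathsf N$ is Lipschitz in $\ell_2$ with constant $\sqrt{\pi/2}\,\E\mathsf N(Z)$.
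Gaussian concentration then gives, for $b\in(0,1)$,
\begin{equation}\label{eq:conc}
\mathbb P\Bigl(\mathsf N(Z)>\bigl(1+\sqrt{\pi\log(1/b)}\bigr)\E\mathsf N(Z)\Bigr)\le b .
\end{equation}
Since $\|Z\|_2^2\le\|Z\|\|Z\|_\star$, Cauchy--Schwarz gives $1<\E\|Z\|_2\le\omega$.
For the spectral norm on $\R^{r\times r'}$ with $r\le r'$, we have $H'\le2\sqrt{r'}$ and $H\le r\sqrt{r'}$.
Consequently $H\ge(\E\|Z\|_2)^2/H'\gtrsim r\sqrt{r'}$.

\paragraph{Fano's inequality.}
Suppose that every fixed guess of a random parameter succeeds with probability at most $p$.
Then a guess based on an observation with mutual information $I$ succeeds with probability at most $(I+\log2)/\log(1/p)$.
Moreover, $I$ is at most the average KL divergence of the observation's law from any fixed law.

\section{Proof of the Reduction}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
Optimality of the projection gives $\langle p+z-w,p-w\rangle\le0$, that is,
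\[
\|w-p\|_2^2\le\langle z,w-p\rangle .
\]
The right side is at most $\|z\|_2\|w-p\|_2$.
Since $w,p\in\cC$, it is also at most $2\|z\|_\star$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
By~\eqref{eq:conc} and a union bound, with probability at least $1-\beta$ we have, for all $t<J$,
\[
\|sZ_t\|_\star\le\theta H,\qquad\|sZ_t\|\le\theta H',\qquad\|sZ_t\|_2\le\theta\omega .
\]
Fix such a noise sequence.
The batches of round $t$ are independent of the noise and of the earlier rounds, and each has the law required by Assumption~\ref{as:learner}.

Let $\phi_t:=\min_{\cK(w_t,c_t)}F$, so that $\phi_0=F^\star$.
By convexity, $p_t\in\cK$ and
\[
\E_S[F(p_t)\mid\text{earlier rounds}]
\le\frac1M\sum_j\E_S[F(\cL(S_{t,j},w_t,c_t))\mid\text{earlier rounds}]
\le\phi_t+\eta .
\]
Lemma~\ref{lem:projection} with $z=sc_tZ_t$, together with~\eqref{eq:radii}, gives $\|w_{t+1}-p_t\|_2\le c_{t+1}$.
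Hence $\phi_{t+1}\le F(p_t)$.
By induction, $\E_SF(p_{J-1})\le F^\star+J\eta$.

Finally, $\hat w$ is at least as close to $y_{J-1}$ as $p_{J-1}$ is, so
\[
\|\hat w-p_{J-1}\|\le2\|y_{J-1}-p_{J-1}\|\le2\theta H'c_{J-1}.
\]
The Lipschitz property of $F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy follows from Proposition~\ref{prop:privacy}, since $1/s=\kappa q\omega$.
The diameter bound in Appendix~\ref{app:prereq} gives $\cK(w_0,3H)=\cK$.

We claim that $c_t\le3H\theta^{1-2^{-t}}$.
This holds for $t=0$, and if it holds for $t$, then
\[
c_{t+1}\le\sqrt{2\theta Hc_t}\le\sqrt6\,H\theta^{1-2^{-t-1}} .
\]
Write $J=t_0+t_1$ for the two summands of $J$; note that $t_1\ge1$.
Since $2^{t_0}\ge\log(q\omega)/\log q$, we have $\theta^{-2^{-t_0}}\le q$, and so $c_{t_0}\le3H/\omega$.
Also $c_{t+1}\le\theta\omega c_t=c_t/q$ for every $t$.
Therefore
\[
2\theta H'c_{J-1}\le\frac{2H'}{q\omega}\cdot\frac{3H}{\omega}\,q^{1-t_1}=6q^{-t_1}\le\zeta .
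\]
Apply Lemma~\ref{lem:shrink}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Let $\cL$ minimize $F_S$ over $\cK(w,c)$.
Its excess there is at most $2\sup_\cK|F_S-F|$.

(ii) Apply (i) to $F_S(w)=\|w-\hat v(S)\|$.

(iii) On any compact convex subset of $\cK$, the mirror map is still $1$-strongly convex and has range at most $R^2$.
So $B$ steps of stochastic mirror descent on $\cK(w,c)$ have expected excess $\mathcal O(R\Gamma/\sqrt B)$ \citep{nemirovski2009}.
To get the stated rate, translate so that $0\in\cK$, pass to the linear span of $\cK$, and take $\cC=\cK-\cK$.
Strong convexity bounds the diameter of $\cK$ by $\mathcal O(R)$ in the norm of the mirror map, so $G=\mathcal O(R\Gamma)$.
Now use $q=2$, $\zeta=1/(2n)$ and $B=\lfloor n/(JM)\rfloor$.
If $n<JM$, the stated rate holds for any fixed point of $\cK$.
\end{proof}

\section{Rates}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:lmo}]
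\emph{Parameters and privacy.}
For a general norm, use Theorem~\ref{thm:main} with $q=2$, $\zeta=1/4$, $\beta=1/8$ and privacy parameter $\mu/\sqrt K$.

For the spectral norm on $\R^{r\times r'}$ with $r\le r'$, use Lemma~\ref{lem:shrink} with $J=1$, $\beta=1/8$, $c_0=\sqrt r$ and $\theta=1/(16\sqrt d)$.
Then $\cC(0,c_0)=\cC$ and $2\theta H'c_0\le1/4$.
Moreover, $2/s=32\kappa\sqrt d\le134\sqrt d$, so each step is $(\mu/\sqrt K)$-private.

In both cases the $K$ steps compose to $\mu$-privacy.

\emph{One step.}
Condition on $x_k$, and let $g=\nabla f(x_k)$ and $g_S=\nabla f_S(x_k)$.
The objective $F(v)=\langle g,v\rangle$ has $G=\|g\|_\star$ and $F^\star=-\|g\|_\star$.
Let $v_S$ and $v^\star$ minimize $\langle g_S,\cdot\rangle$ and $\langle g,\cdot\rangle$ over $\cC(w,c)$.
Since $\E_Sg_S=g$,
\[
\E_S\langle g,v_S-v^\star\rangle\le\E_S\langle g-g_S,v_S-v^\star\rangle=\E_S\langle g-g_S,v_S\rangle\le e_B .
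\]
So Assumption~\ref{as:learner} holds with $\eta=e_B$.
Outside the good event for the noise, the excess is at most $2\|g\|_\star$.
Thus
\[
\E[\langle g,v_k\rangle\mid x_k]\le-\|g\|_\star+Je_B+\tfrac14\|g\|_\star+\tfrac18\cdot2\|g\|_\star=-\tfrac12\|g\|_\star+Je_B .
\]

\emph{Descent.}
As $\|v_k\|\le1$, smoothness gives $f(x_{k+1})\le f(x_k)+\gamma\langle g,v_k\rangle+L\gamma^2/2$.
Taking expectations and summing over $k$,
\[
\frac1K\sum_{k<K}\E\|\nabla f(x_k)\|_\star\le\frac{2\Phi_0}{\gamma K}+L\gamma+2Je_B .
\]
Substitute the value of $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $1\le K\le u^{-2}$ we have $M\le n$ and $M\le2nu\sqrt K$.
So $B\ge n/(2M)\ge1/(4u\sqrt K)$, and Theorem~\ref{thm:lmo} gives the bound
\[
\sqrt{8L\Phi_0/K}+4J\sigma_\star u^{1/2}K^{1/4}.
\]
Let $K_\star=\min\{(L\Phi_0/(J^2\sigma_\star^2u))^{2/3},u^{-2}\}$.
If $K_\star\ge1$, take $K=\lfloor K_\star\rfloor$, which makes both terms $\mathcal O(\sqrt{L\Phi_0/K_\star})$.
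If $K_\star<1$, take $K=1$ and use $\|\nabla f(x_0)\|_\star\le\sqrt{2L\Phi_0}\le\sqrt{2L\Phi_0/K_\star}$.
This proves the rate.

For Muon, let $\bar\xi$ be the batch average of the $\xi_i$.
Sampling without replacement gives $\E_S\bar\xi\bar\xi^\top\preceq\frac1{Bn}\sum_i\xi_i\xi_i^\top$.
We have $\|\bar\xi\|_\star=\operatorname{tr}[(\bar\xi\bar\xi^\top)^{1/2}]$, and $A\mapsto\operatorname{tr}A^{1/2}$ is concave and monotone.
Jensen's inequality gives $e_B\le\sigma_\star/\sqrt B$.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{One block}

For positive integers $k$ and $g$, split $D=kg$ coordinates into $k$ groups of size $g$.
Let $\mathcal Z_{k,g}$ be the set of vectors with exactly one nonzero entry, equal to $\pm1/k$, in each group.
Each has $\ell_1$ norm $1$ and $\ell_2$ norm $k^{-1/2}$.
We write $\operatorname{dist}_1$ for $\ell_1$ distance.

\begin{lemma}
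\label{lem:block}
Let $n\ge16$, $576n\le k\le(7n)^2$ and $D\ge24n\sqrt k$.
There is a distribution on datasets $(z_1,\dots,z_n)\in\mathcal Z_{k,g}^n$ under which the output $x\in\R^D$ of every $(1,\frac1{64n})$-DP algorithm satisfies
\[
\E\operatorname{dist}_1\bigl(x,\operatorname{conv}\{z_1,\dots,z_n\}\bigr)\ge\tfrac18 .
\]
\end{lemma}

\begin{proof}
Let $\delta=1/(64n)$, and draw $\vartheta$ uniformly from $[-1,1]^D$.
Given $\vartheta$, generate the examples and their groups independently, as follows.
In each group, example $i$ picks a uniform coordinate $j$ and puts $s_{ij}/k$ there, where $s_{ij}\in\{\pm1\}$ has mean $\vartheta_j$.
Then $\E[z_i\mid\vartheta]=\vartheta/D$.

Let $x^{(i)}$ be the output when $z_i$ is replaced by a fresh example.
Given $\vartheta$, it is independent of $z_i$.
Integrating the definition of privacy over level sets shows that, for any function $h$ with values in $[0,h_{\max}]$,
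\begin{equation}\label{eq:transfer}
\E h(x,z_i,\vartheta)\le e\,\E h(x^{(i)},z_i,\vartheta)+\delta h_{\max}.
\end{equation}

\emph{Step 1: the output is far from the mean.}
Let $\phi_j$ be $Dx_j$ truncated to $[-1,1]$, and let
\[
T_i:=\sum_{j\in\operatorname{supp}z_i}\phi_j(s_{ij}-\vartheta_j).
\]
Fix a coordinate $j$, and condition on all supports, on the biases and signs of the other coordinates, and on the algorithm's randomness.
Then $\psi(\vartheta_j):=\E[\phi_j\mid\vartheta_j]$ is a polynomial.
Differentiating the likelihood of the signs gives
\[
(1-\vartheta_j^2)\psi'(\vartheta_j)=\E\Bigl[\phi_j\sum_{i:\,j\in\operatorname{supp}z_i}(s_{ij}-\vartheta_j)\Bigm|\vartheta_j\Bigr].
\]
By integration by parts, the left side has mean $2\E[\vartheta_j\psi(\vartheta_j)]$.
Summing over $j$ gives $\sum_i\E T_i=2\E\langle\phi,\vartheta\rangle$.

If $x$ is replaced by $x^{(i)}$, then $T_i$ becomes a sum of $k$ conditionally independent centered terms, each with variance at most $1$.
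Also $|T_i|\le2k$ always.
Applying~\eqref{eq:transfer} to the positive part of $T_i$ and using $\sqrt k\le7n$,
\[
\E T_i\le e\sqrt k+2k\delta\le3\sqrt k .
\]
Thus $\E\langle\phi,\vartheta\rangle\le\frac32n\sqrt k\le D/16$, and
\[
\E\Bigl\|x-\frac\vartheta D\Bigr\|_1\ge\frac{\E\|\phi-\vartheta\|_1}D\ge\frac{\E\langle\vartheta,\vartheta-\phi\rangle}D\ge\frac13-\frac1{16}\ge\frac14 .
\]

\emph{Step 2: the hull is not much closer than the mean.}
Let $\tau=\operatorname{sign}(x-\vartheta/D)$ and $V_i=\langle\tau,z_i-\vartheta/D\rangle$, so that $V_i\le2$.
Every $y$ in the hull satisfies
\[
\|x-y\|_1\ge\langle\tau,x-y\rangle\ge\|x-\vartheta/D\|_1-\max_iV_i .
\]
If $x$ is replaced by $x^{(i)}$, then $V_i$ is the centered average of $k$ conditionally independent variables in $[-1,1]$.
Hoeffding's inequality and~\eqref{eq:transfer} give
\[
\mathbb P(V_i>\tfrac1{16})\le e^{1-k/512}+\delta\le e^{1-n}+\delta .
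\]
Hence $\E\max_iV_i\le\frac1{16}+2n(e^{1-n}+\delta)\le\frac18$.
Subtract this from the bound of Step~1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.}
For $\ell=1,\dots,t$, set
\[
\text{(a) } g_\ell=q^{2^{t+1-\ell}},\ \ \lambda_\ell=1;\qquad\qquad
\text{(b) } g_\ell=q^2,\ \ \lambda_\ell=q^{1-\ell}.
\]
In both cases $q^2\le g_\ell\le\sqrt n$, each $g_\ell$ divides $g_1$, and $a\le\lambda_\ell\le1$.
Let $\nu$ be the least multiple of $g_1$ that is at least $24n$, so that $\nu\le25n$.
Put
\[
k_\ell=(\nu/g_\ell)^2,\qquad D_\ell=k_\ell g_\ell=\nu\sqrt{k_\ell}.
\]
Every pair $(k_\ell,g_\ell)$ satisfies the hypotheses of Lemma~\ref{lem:block}.
Moreover, $\sum_\ell D_\ell\le t\nu^2/q^2\le d$.
So we can choose disjoint blocks of $D_1,\dots,D_t$ coordinates, and fix the remaining coordinates at zero.

\paragraph{The problem.}
An example is a tuple $(z^1,\dots,z^t)$ with $z^\ell\in\mathcal Z_{k_\ell,g_\ell}$.
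Let $P_\ell$ be the convex hull of the $\ell$-th components of the dataset.
Write the $\ell$-th block of a point $v$ as $(\lambda_\ell/t)\,x^\ell$, and define
\[
\cK=\bigl\{v:\ \|x^\ell\|_1\le1,\ \|x^\ell\|_2\le k_\ell^{-1/2}\text{ for all }\ell\bigr\},
\qquad
F(v)=\frac at\sum_{\ell=1}^t\operatorname{dist}_1(x^\ell,P_\ell).
\]
The set $\cK$ is convex and lies in the $\ell_1$ unit ball.
The function $F$ is convex, has $F^\star=0$, and is $1$-Lipschitz in $\ell_1$ because $a\le\lambda_\ell$.

\paragraph{The learner.}
Define the outer and inner radii
\[
R_\ell=\frac{\lambda_\ell}{t\sqrt{k_\ell}}=\frac{\lambda_\ell g_\ell}{t\nu},
\qquad
r_\ell=\frac{\lambda_\ell}{t\sqrt{D_\ell}}=\frac{\lambda_\ell\sqrt{g_\ell}}{t\nu}.
\]
In both cases $R_{\ell+1}=r_\ell\le R_\ell/2$ for $\ell<t$.
Block $\ell$ of $\cK$ has Euclidean diameter at most $2R_\ell$.
A move of Euclidean length $c$ within $\cK$ changes $\operatorname{dist}_1(x^\ell,P_\ell)$ by at most $\min\{2,c/r_\ell\}$.

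Given $w$, $c$ and one example, let $m$ be the least index with $3R_m\le c$, or $m=t+1$ if there is none.
The learner sets $x^\ell=z^\ell$ for $\ell\ge m$ and leaves the other blocks of $w$ unchanged.
If $m\le t$, its squared displacement is at most $4\sum_{\ell\ge m}R_\ell^2\le\frac{16}3R_m^2\le c^2$.
So the output lies in $\cK(w,c)$.

Compare the output with any other point of $\cK(w,c)$, block by block.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item Blocks $\ell\ge m$ have distance zero and lose nothing.
\item Block $m-1$, if it exists, loses at most $2$.
\item Block $\ell\le m-2$ loses at most $c/r_\ell<3R_{m-1}/R_{\ell+1}\le3\cdot2^{-(m-2-\ell)}$.
These losses sum to at most $6$.
\end{itemize}
So Assumption~\ref{as:learner} holds with $B=1$ and $\eta=8a/t$.

\paragraph{Private algorithms.}
Draw the $t$ components of the dataset independently from the distributions of Lemma~\ref{lem:block}.
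Given all other components, block $\ell$ of the output is a $(1,\frac1{64n})$-DP function of the $\ell$-th components.
So $\E\operatorname{dist}_1(x^\ell,P_\ell)\ge1/8$ for every $\ell$, and the expected excess is at least $a/8$.
Some dataset attains at least this average.
\qed

\subsection{Proof of Proposition~\ref{prop:overhead}}

By a volume argument, $\cC$ contains $2^d$ points at pairwise distance greater than $1/2$.
Let $m=\min\{n,\lceil4n/(\eta^2B)\rceil\}$.
For each of these points $v$, take the dataset with $nv/m$ in the first $m$ positions and $0$ elsewhere, and let $F(w)=\|w-v\|$.

The number of the first $m$ examples in a batch has mean $mB/n$ and variance at most $mB/n$.
So the batch mean estimates $v$ with expected error at most $\sqrt{n/(mB)}\le\eta/2$ if $m<n$, and exactly if $m=n$.
By Corollary~\ref{cor:examples}(ii), Assumption~\ref{as:learner} holds.

By Markov's inequality, an algorithm with expected excess at most $1/16$ identifies $v$ with probability at least $3/4$.
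Every dataset differs from the zero dataset in at most $m$ examples, so Fano's inequality gives
\[
\frac34\le\frac{m^2\mu^2/2+\log2}{d\log2}.
\]
For $d\ge2$ this implies $m\mu\ge\sqrt d/2$.
Finally, $m\le5n/(\eta^2B)$.
\qed

\subsection{Proof of Proposition~\ref{prop:separation}}

Let $X'$ be the lower-right $(r-1)\times(r-1)$ block of $X$, and let $\Theta$ be a standard Gaussian matrix of that size.
Start at $0$, and let
\[
f_i(X)=\frac L{2r}\|X'\|_2^2-a\langle\Theta,X'\rangle+(-1)^i\sigma X_{11},
\qquad
a=\min\Bigl\{\sqrt{\frac{L\Phi_0}{2r^3}},\ \frac{b\sigma}N\Bigr\}.
\]
Here $\|\cdot\|_2$ is the Frobenius norm and $b>0$ is a small universal constant.
Then $f$ is $L$-smooth in the spectral geometry, and $\sigma_\star=\sigma$.
With probability at least $3/4$ we have $\|\Theta\|_2^2\le4r^2$, and then the initial gap $ra^2\|\Theta\|_2^2/(2L)$ is at most $\Phi_0$.

Each $\nabla f_i$ takes values in a fixed hyperplane at distance $\sigma$ from the origin.
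On that hyperplane, the map $v\mapsto\clip_c(v)/c=v/\max\{c,\|v\|_2\}$ is $(1/\sigma)$-Lipschitz for every $c$.
Hence, given the past and the batch, replacing $\Theta$ by $0$ shifts the mean of $\hat g_k/c_k$ by at most $a\|\Theta\|_2/\sigma$.
By the chain rule, the mutual information between $\Theta$ and the transcript is at most
\[
\frac{Ka^2\,\E\|\Theta\|_2^2}{2\sigma^2\sigma_{\rm DP}^2}\le\frac{b^2r^2}2 .
\]

Let $h=\E\|\Theta\|_\star\gtrsim r^{3/2}$.
The nuclear norm is $\sqrt r$-Lipschitz.
By Anderson's inequality and Gaussian concentration, every fixed matrix $V$ satisfies
\[
\mathbb P(\|\Theta-V\|_\star\le h/2)\le\mathbb P(\|\Theta\|_\star\le h/2)\le e^{-h^2/(8r)}=e^{-\Omega(r^2)}.
\]
Apply Fano's inequality to the guess $V=L\hat x'/(ra)$.
For small $b$ and large $r$, it shows that
\[
\|\nabla f(\hat x)\|_\star=a\|V-\Theta\|_\star>ah/2
\]
with probability at least $3/4$.
So, with probability at least $1/2$, this inequality holds and the initial gap is at most $\Phi_0$.
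Some admissible $\Theta$ therefore has $\E\|\nabla f(\hat x)\|_\star\ge ah/4$, which is the claim.
\qed

\end{document}
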